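\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\T}{\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\title{Conditioning diffusions with state-dependent noise\\ on a terminal bearing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a diffusion whose position at time $T$ is known to lie on a given ray. For a constant diffusivity, and a nonlinearity of linear growth acting through the noise, Van der Meulen showed that the conditioned process is equivalent to an explicit guided process. We extend this theorem to state-dependent diffusivities, to nonlinear drift in the components without noise, and to drift of arbitrary growth in the components with noise. No matching condition is required, because the guiding function learns the terminal diffusivity along the path. The guiding term and the likelihood ratio remain explicit, and the guided process ends on the ray for every bearing. In the plane we obtain absolute continuity without any structural assumption: it holds, with a wrapped normal guiding function, for every non-explosive analytic model in which the bearing has a density.
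\end{abstract}

\noindent{\small 2020 Mathematics Subject Classification: Primary 60J60; Secondary 60H10, 65C05.}

\section{Introduction}

In bearings-only tracking, a sensor at the origin records the direction of a moving object but not its distance. Let the state of the object solve
\begin{equation}\label{eq:Z}
 \dd Z_t=b(t,Z_t)\dd t+\sigma(t,Z_t)\dd W_t,\qquad Z_0=z_0\in\RR^d,
\end{equation}
where $W$ is a Wiener process in $\RR^{d'}$. The position is $X_t=CZ_t$, where $C\in\RR^{p\times d}$ has rank $p\ge2$. Our standing assumption is that $b$ and $\sigma$ are measurable, locally bounded and locally Lipschitz in $z$, uniformly in $t\in[0,T]$, and that $Z$ does not explode on $[0,T]$. The matrix $\sigma\sigma^\T$ is typically singular. We observe the bearing $U=X_T/\|X_T\|$ and wish to sample from the law $\PP_u$ of $Z$ given $U=u$.

Van der Meulen \cite{vdM} solves this problem for
\begin{equation}\label{eq:vdM}
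 b(t,z)=Bz+qf(t,z),\qquad \sigma(t,z)=q,
\end{equation}
with constant matrices $B,q$ and with $f$ of at most linear growth. His guided process has the additional drift $qq^\T\nabla_z\log g_u$, where $g_u(t,z)$ is the density of the bearing given $Z_t=z$ when $f\equiv0$. His main theorem \cite[Section 6.2]{vdM} says that, for almost every $u$, the law of this process is equivalent to $\PP_u$, with likelihood ratio proportional to $\exp\int_0^Tf^\T q^\T\nabla_z\log g_u\dd t$. The remark closing that section leaves open the case of a state-dependent diffusivity, and that of a nonlinearity outside the range of $q$. It anticipates that matching conditions would then have to hold along the whole ray. We treat both cases, without matching conditions.

\subsection{Approach}

Guided proposals usually rely on a linear model whose diffusivity agrees with the true one at the terminal state. A bearing reveals neither the range nor the velocity, so this diffusivity is not known in advance. We keep the projected normal guiding function of \cite{vdM}, but evaluate it at a nonlinear predictor of $X_T$ and at a running average $A_t$ of the diffusivities met so far. The average forgets its past at a logarithmic rate. This is slow enough for the guided process to be stable, and fast enough for the remaining mismatch to be integrable.

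Under global bounds on the noise, the resulting process ends on the ray for every $u$ (Theorem \ref{thm:ray}). Our main result is that it is equivalent to the conditioned process, with an explicit likelihood ratio (Theorem \ref{thm:main}). In the setting \eqref{eq:vdM} we recover the process and the theorem of \cite{vdM}. If the global bounds are dropped, absolute continuity and an explicit weight survive.

There is no linear model to which \eqref{eq:Z} can be reduced by Girsanov's theorem, and we assume nothing about transition densities. Instead we integrate the defect of $g_u$ in the backward equation over all bearings. It suffices that this quantity is integrable in time along almost every \emph{unconditioned} path (Theorem \ref{thm:crit}).

In the plane this criterion gives more. At the terminal state, and with probability one, the conditional variance of the angle is small enough in its fluctuations for a Gaussian guiding function to work, however degenerate the noise is. For analytic coefficients this yields absolute continuity as soon as $U$ has no atoms (Theorem \ref{thm:plane}).

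\subsection{Related work}

The closest work is \cite{vdM}, from which we take the problem and the use of the projected normal density. Guided proposals were introduced in \cite{SMZ}; see \cite{CMS} for general Markov processes. Hypo-elliptic diffusions with linear observations are treated in \cite{BMS}. There the auxiliary diffusivity has to match the true one uniformly in the state, and a bound on the transition density is assumed. As its authors point out, this mostly confines the result to diffusivities depending on time only. Delyon and Hu \cite{DH} and, for partial linear observations, Marchand \cite{Mar} allow a state-dependent diffusivity without matching, but under uniform ellipticity. Proposals with bounded weights for elliptic bridges are constructed in \cite{RA}. In \cite{AB,Pid} the conditioned drift is learned by regression.

Several ingredients are borrowed. Passing to the limit in a Girsanov identity on $[0,t]$, after a truncation, goes back to \cite{DH}. Cancelling a drift through the control is feedback linearisation \cite{Isi}. Our stability argument perturbs the classical fact that the drift of a Brownian $h$-transform is a martingale. Gaussian approximations built from generator expansions of the moments are used for estimation in \cite{Kes}. The proof of Lemma \ref{lem:order}(1) is Bismut's argument \cite{Bis} for H\"ormander's theorem.

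\subsection{Outline}

Section \ref{sec:mot} shows that the guided process of \cite{vdM} can fail under superlinear drift. Section \ref{sec:crit} contains the criterion. The main theorem is proved in Section \ref{sec:pred}, which ends with examples. Section \ref{sec:plane} concerns planar models. Two proofs are deferred to the appendix.

\subsection{Notation}

We write $\tau=T-t$ and $\ell=\ell(t)=1+\log(T/\tau)$, so that $\int_0^T\tau^{-1}\ell^{-2}\dd t=1$. The space-time generator of \eqref{eq:Z} is $\cL$, the surface measure on $S^{p-1}$ is $\varsigma$, the $N(m,\Sigma)$ density is $\varphi(\cdot;m,\Sigma)$, and $\cE$ is the stochastic exponential. Deterministic constants $c$ may change from line to line. The symbol $O(\cdot)$ refers to $t\uparrow T$ along a path, with a constant that may depend on the path.

\section{Motivation: the nearly constant speed model}\label{sec:mot}

The principal example of \cite{vdM} is, with unit noise level, the planar model
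\begin{equation}\label{eq:ncs}
 \dd X_t=V_t\dd t,\qquad \dd V_t=-\kappa(\|V_t\|^2-v_*^2)V_t\dd t+\dd W_t,\qquad \kappa,v_*>0.
\end{equation}
Its drift is truncated there, so that the theorem applies. Suppose we do not truncate, and guide with the model $\kappa=0$. By \cite[Section 5]{vdM}, the components $x,v$ of the guided position and velocity orthogonal to $u$ satisfy
\begin{equation}\label{eq:ncsg}
 \dd x_t=v_t\dd t,\qquad \dd v_t=-\kappa(\|V_t^\circ\|^2-v_*^2)v_t\dd t-3\tau^{-2}(x_t+\tau v_t)\dd t+\dd W^\perp_t,
\end{equation}
with $W^\perp$ a scalar Wiener process.

\begin{prop}\label{prop:miss}
For every $z_0$ and $u$, this guided process fails to end on the ray with positive probability.
\end{prop}

The proof, in the appendix, shows that a pull of size $\tau^{-2}$ only produces a speed of order $\tau^{-2/3}$, which is integrable. Thus equivalence for general models calls for a different guided process. We therefore allow controls that are not the gradient of the guiding function.

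\section{A criterion under the unconditioned law}\label{sec:crit}

Guiding functions may depend on an auxiliary variable $A_t$, with values in an open set, which solves an ordinary differential equation driven by the path. We assume that this equation has locally Lipschitz coefficients and a deterministic initial value, and that its solution exists as long as the path does, for $t<T$. Then $\cL$ denotes the generator of $(t,Z,A)$. We write $g_u(t)$ for $g_u(t,Z_t,A_t)$.

\begin{defn}
A \emph{guiding pair} consists of functions $g_u>0$ and $\theta_u\in\RR^{d'}$ of $(t,z,A)$, $t<T$, jointly measurable with $u$, such that $\int g_u\,\varsigma(\mathrm du)=1$. We require $g_u$ to be $C^1$ in $(t,A)$ and $C^2$ in $z$, and $\theta_u$ to be locally bounded and locally Lipschitz in $(z,A)$, locally uniformly in $t$. The \emph{guided process} is the strong solution of
\begin{equation}\label{eq:guided}
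 \dd Z^\circ_t=(b+\sigma\theta_u)\dd t+\sigma\dd W^\circ_t,\qquad Z^\circ_0=z_0,
\end{equation}
up to its explosion time $\zeta$, with $\zeta=T$ if there is no explosion before $T$. Its expectation is $\EE^\circ_u$.
\end{defn}

Put
\[
 r_u=\sigma^\T\nabla_z\log g_u,\qquad \cG_u=\frac{\cL g_u}{g_u},\qquad
 \rho_u=|\cG_u|+\|r_u-\theta_u\|^2,\qquad J^u_t=\int_0^t\rho_u\dd s .
\]
Along the guided process, define
\begin{equation}\label{eq:Psi}
 \Psi_t=\exp\Big(\int_0^t\cG_u\dd s+\int_0^t(r_u-\theta_u)^\T\dd W^\circ_s-\frac12\int_0^t\|r_u-\theta_u\|^2\dd s\Big).
\end{equation}
On the event $\Omega_u=\{\zeta=T,\ J^u_T<\infty\}$ the limit $\Psi_T$ exists in $(0,\infty)$.

\begin{thm}\label{thm:crit}
Suppose that along almost every path of \eqref{eq:Z}
\begin{enumerate}
\item[(i)] $g_u(t)\,\varsigma(\mathrm du)$ converges weakly to $\delta_U$ as $t\uparrow T$;
\item[(ii)] $\int_0^T\!\int g_u(t)\rho_u(t)\,\varsigma(\mathrm du)\dd t<\infty$.
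\end{enumerate}
Then, for every Borel function $F\ge0$ on $C([0,T),\RR^d)\times S^{p-1}$,
\begin{equation}\label{eq:dis}
 \EE F(Z,U)=\int g_u(0)\,\EE^\circ_u\big[F(Z^\circ,u)\Psi_T;\Omega_u\big]\,\varsigma(\mathrm du).
\end{equation}
In particular $h_u=g_u(0)\EE^\circ_u[\Psi_T;\Omega_u]$ is a density of $U$. For $\varsigma$-almost every $u$ with $h_u>0$, the limit $Z^\circ_T$ exists and has bearing $u$ almost surely on $\Omega_u$, and
\begin{equation}\label{eq:ac}
 \PP_u(\cdot)=\frac{g_u(0)}{h_u}\,\EE^\circ_u\big[\Psi_T;\ \Omega_u\cap\{Z^\circ\in\cdot\}\big].
\end{equation}
The same holds with $(S^{p-1},\varsigma)$ replaced by $\RR^p$ with Lebesgue measure, and $U$ by an $\RR^p$-valued Borel function of $Z_T$.
\end{thm}

\begin{proof}
\emph{Step 1: before time $T$.} By It\^o's formula,
\[
 g_u(t)=g_u(0)\exp\Big(\int_0^t\cG_u\dd s\Big)\,\cE\Big(\int r_u^\T\dd W\Big)_t .
\]
If we divide by $g_u(0)\cE(\int\theta_u^\T\dd W)_t$ and substitute $\dd W=\dd W^\circ+\theta_u\dd s$, we obtain \eqref{eq:Psi}. Apply Girsanov's theorem up to the exit of $(Z,A)$ from a compact set, and let the set increase. As $Z$ does not explode, monotone convergence gives
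\begin{equation}\label{eq:gir}
 \EE[F(Z)g_u(t)]=g_u(0)\,\EE^\circ_u[F(Z^\circ)\Psi_t;\,t<\zeta]
\end{equation}
for $t<T$ and every $F\ge0$ that depends on the path on $[0,t]$ only.

\emph{Step 2: large values of $J$ carry little mass.} Let $\chi_\lambda(x)=(1-x/\lambda)^+$ and
\[
 \varepsilon(\lambda)=\sup_{t<T}\ \EE\int g_u(t)\big(1-\chi_\lambda(J^u_t)\big)\,\varsigma(\mathrm du).
\]
We claim that $\varepsilon(\lambda)\to0$ as $\lambda\to\infty$. Let $T_n\le T$ be the first time at which the integral in (ii) reaches $n$. This stopping time does not depend on $u$, and $\PP(T_n<T)\to0$. The nonnegative process $g_u(t)(1-\chi_\lambda(J^u_t))$ starts at zero and has drift at most $g_u\rho_u(1-\chi_\lambda(J^u)+\lambda^{-1})$. Stop it at $T_n$, use localisation and Fatou's lemma, and integrate over $u$. Since $\int g_u\dd\varsigma=1$,
\[
 \varepsilon(\lambda)\le\PP(T_n<T)+\EE\int_0^{T_n}\!\!\int g_u\rho_u\big(1-\chi_\lambda(J^u_s)+\lambda^{-1}\big)\,\varsigma(\mathrm du)\dd s .
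\]
The measure $g_u\rho_u\mathbf 1_{s<T_n}\,\varsigma(\mathrm du)\dd s\dd\PP$ has mass at most $n$, and $J^u_s<\infty$ for $s<T$. So the last term tends to zero as $\lambda\to\infty$, by dominated convergence. Letting $n\to\infty$ proves the claim.

\emph{Step 3: the limit.} Let $F$ be a Borel function of the path on $[0,t_0]$, $t_0<T$, and let $k$ be a continuous function of $u$, both with values in $[0,1]$. By \eqref{eq:gir}, for $t\ge t_0$,
\[
 \Big|\,\EE\Big[F\!\int k(u)g_u(t)\,\varsigma(\mathrm du)\Big]-\int k(u)g_u(0)\,\EE^\circ_u\big[F\Psi_t\chi_\lambda(J^u_t);t<\zeta\big]\,\varsigma(\mathrm du)\Big|\le\varepsilon(\lambda).
\]
By (i) the first term tends to $\EE[Fk(U)]$. We have $\Psi_t^2\le e^{2J^u_t}\,\cE(2\int(r_u-\theta_u)^\T\dd W^\circ)_t$. Hence the variables $\Psi_t\chi_\lambda(J^u_t)\mathbf 1_{t<\zeta}$ have second moment at most $e^{2\lambda}$, for all $t$ and $u$. They converge almost surely to $\Psi_T\chi_\lambda(J^u_T)\mathbf 1_{\Omega_u}$. We may therefore let $t\uparrow T$, and afterwards $\lambda\uparrow\infty$ by monotone convergence. This proves \eqref{eq:dis} for products $Fk$, and the monotone class theorem gives the general case. Measurability in $u$ is inherited from \eqref{eq:gir}.

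Finally, apply \eqref{eq:dis} to the indicator that the path does not have a limit with bearing $u$. The left side vanishes and $\Psi_T>0$ on $\Omega_u$, which gives the assertion about $Z_T^\circ$. Formula \eqref{eq:ac} is the disintegration of \eqref{eq:dis}.
\end{proof}

\section{Models with a predictor}\label{sec:pred}

In a linear model, $Ce^{B\tau}z$ predicts $X_T$, and the noise in this prediction decays as a power of $\tau$ that may depend on the direction. The following assumption keeps only this feature. Section \ref{sec:ex} shows how to verify it.

\begin{ass}\label{ass:pred}
There is an $m\in C^{1,2}([0,T]\times\RR^d,\RR^p)$, with $m(T,z)$ a positive multiple of $Cz$, such that
\[
 \cL m=\Lambda(t)f(t,z),\qquad (\partial_zm)\sigma=\Lambda(t)\beta(t,z),\qquad
 \Lambda(t)=\Delta(\tau)\Lambda_0(t),\qquad \Delta(s)=\sum_{j=0}^ks^jP_j .
\]
Here the $P_j$ are orthogonal projections with sum $I_p$, and $\Lambda_0\colon[0,T]\to\RR^{p\times n}$ is continuous. The function $f$ has the regularity of $b$, and $\beta\in\RR^{n\times d'}$ is locally Lipschitz in $(t,z)$, with $\ker\sigma\subseteq\ker\beta$. Moreover, almost surely,
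\begin{equation}\label{eq:rank}
 \rank\big(P_j\Lambda_0(T)\beta(T,Z_T)\big)=\rank P_j,\qquad 0\le j\le k .
\end{equation}
\end{ass}

\subsection{The guiding term}

\begin{defn}\label{def:g}
Let $a=\beta\beta^\T$, fix any positive definite $A_0$, and set
\begin{equation}\label{eq:A}
 A_t=\ell(t)^{-3}\Big(A_0+\int_0^ta(s,Z_s)\dd\ell(s)^3\Big),\qquad\text{that is,}\qquad \dot A=\frac{3(a-A)}{\tau\ell}.
\end{equation}
For symmetric $M$ let $\Sigma(t,M)=\int_t^T\Lambda(s)M\Lambda(s)^\T\dd s$. The guiding function is
\[
 g_u(t,z,A)=\gamma_u\big(m(t,z),\Sigma(t,A)\big),\qquad
 \gamma_u(m,\Sigma)=\int_0^\infty R^{p-1}\varphi(Ru;m,\Sigma)\dd R .
\]
\end{defn}

By polar coordinates, $\int g_u\dd\varsigma=1$. The natural scale of the problem is $D=\tau^{1/2}\Delta(\tau)$. As $\Delta(x\tau)=\Delta(x)\Delta(\tau)$, we have $D^{-1}\Lambda=\tau^{-1/2}\Lambda_0$ and
\begin{equation}\label{eq:Gamma}
 \Gamma(t,M):=D^{-1}\Sigma(t,M)D^{-1}=\int_0^1\Delta(x)\Lambda_0(T-x\tau)M\Lambda_0(T-x\tau)^\T\Delta(x)\dd x .
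\end{equation}
This is linear in $M$ and continuous in $t\in[0,T]$.

\begin{lem}\label{lem:scale}
\begin{enumerate}
\item[(1)] $\Gamma(T,a(T,Z_T))$ is almost surely positive definite, and $\Gamma(t,I_n)\ge c^{-1}I_p$ on $[0,T]$.
\item[(2)] Along any continuous path with $Z_t-Z_T=O(\tau^{1/3})$ we have $A_t-a(t,Z_t)=O(\ell^{-3})$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $v^\T\Gamma(T,a)v=\int_0^1\|\sum_jx^j\beta^\T\Lambda_0(T)^\T P_jv\|^2\dd x$. If this is zero, every coefficient of the polynomial vanishes, and \eqref{eq:rank} gives $P_jv=0$ for all $j$. Consequently $\Gamma(t,I_n)$ is positive definite at $T$, and hence near $T$. Since $\Sigma(t,I_n)$ decreases in $t$, the same holds on all of $[0,T]$.

(2) With $a_t=a(t,Z_t)$ we have $a_t-a_T=O(\tau^{1/3})$. So $\ell^3(A_t-a_T)=A_0-a_T+\int_0^t(a_s-a_T)\dd\ell(s)^3$ is bounded.
\end{proof}

Let $e=\Sigma^{-1}u$, $\xi=(u^\T e)^{-1/2}$ and $\mu=\xi^2e^\T m$. Let $\kappa_1,\kappa_2,\kappa_3$ be the cumulants of the density $\pi(R)\propto R^{p-1}\varphi(R;\mu,\xi^2)$ on $(0,\infty)$. Both $\gamma_u$ and the $\kappa_j$ are expressed by moments of a truncated normal law, for which \cite[Appendix A]{vdM} gives closed forms.

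\begin{lem}\label{lem:der}
We have $\kappa_2\le\xi^2$, $|\kappa_3|\le2\xi^3$ and
\[
 w:=\nabla_m\log\gamma_u=\kappa_1e-\Sigma^{-1}m,\qquad
 H:=\nabla_m^2\log\gamma_u=\kappa_2ee^\T-\Sigma^{-1},\qquad
 \nabla^3_m\log\gamma_u=\kappa_3e^{\otimes3}.
\]
The derivatives of $\log\gamma_u$ and of $w$ with respect to $\Sigma$, in a symmetric direction $M$, are
\[
 \tfrac12\tr\big(M(H+ww^\T)\big)\qquad\text{and}\qquad HMw+\tfrac12\kappa_3(e^\T Me)e .
\]
All of this remains true if $R^{p-1}$ is replaced by $R^{p-2}$.
\end{lem}

\begin{proof}
Up to a term free of $m$, $\log\gamma_u=-\frac12m^\T\Sigma^{-1}m+\log\int_0^\infty R^{p-1}\exp(Re^\T m-R^2/2\xi^2)\dd R$. Differentiating this cumulant generating function gives the first display. The derivative of $\varphi$, and hence of $\gamma_u$, in the direction $M$ is obtained by applying $\frac12\tr(M\nabla_m^2)$. This gives the derivative of $\log\gamma_u$, and its gradient in $m$ is the derivative of $w$. Finally, by \cite[Theorem 5.1]{BL}, multiplying a normal density by a log-concave function and normalising does not increase any centred absolute moment of order at least one.
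\end{proof}

Along a path, $\Sigma_t=\Sigma(t,A_t)$ has derivative $-\Lambda A\Lambda^\T+\Sigma(t,\dot A)$. It\^o's formula and Lemma \ref{lem:der} therefore give
\begin{equation}\label{eq:G}
 r_u=\beta^\T\Lambda^\T w,\qquad
 \cG_u=w^\T\Lambda f+\tfrac12\tr\big(K(H+ww^\T)\big),\qquad
 K=\Lambda(a-A)\Lambda^\T+\Sigma(t,\dot A).
\end{equation}
By \eqref{eq:A} and \eqref{eq:Gamma},
\begin{equation}\label{eq:K}
 \|D^{-1}KD^{-1}\|\le c\,\|a-A\|/\tau .
\end{equation}

\subsection{The guided process reaches the ray}

\begin{ass}\label{ass:glob}
With $\beta^+=\beta^\T a^{-1}$, there is a $c$ such that for all $(t,z)$
\[
 c^{-1}I_n\le a\le cI_n,\qquad \|\sigma\beta^+\|\le c,\qquad \|\sigma\|\le c(1+\|z\|),\qquad
 \langle z,b-\sigma\beta^+f\rangle\le c(1+\|z\|^2).
\]
\end{ass}

No growth condition is imposed on $f$. Choose a function $\bar f$ with the regularity of $f$ and at most linear growth; it is the part of $f$ that the proposal retains. One may take $\bar f=0$, or a truncation of $f$, or $f$ itself if it grows at most linearly. Define
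\begin{equation}\label{eq:theta}
 \theta_u=\beta^+\big(A\Lambda^\T w-f+\bar f\big),\qquad\text{so that}\qquad
 r_u-\theta_u=\beta^+\big((a-A)\Lambda^\T w+f-\bar f\big).
\end{equation}

\begin{thm}\label{thm:ray}
Let Assumptions \ref{ass:pred} and \ref{ass:glob} hold and let $Z^\circ$ be guided by \eqref{eq:theta}. For every $u\in S^{p-1}$, almost surely, $\Omega_u$ occurs, $Z^\circ_T=\lim_{t\uparrow T}Z_t^\circ$ exists, and $CZ^\circ_T\in\{Ru\colon R>0\}$.
\end{thm}

\begin{proof}
All quantities are evaluated along $Z^\circ$. By \eqref{eq:A}, $A_t$ is a convex combination of $A_0$ and values of $a$. Hence $A_t$, $\Gamma_t=\Gamma(t,A_t)$ and their inverses are bounded by a constant, and $\|\dot A\|\le c/(\tau\ell)$. Since $(De)^\T\Gamma_t(De)=\xi^{-2}$, Lemma \ref{lem:der} and \eqref{eq:K} give
\begin{equation}\label{eq:bds}
 \|De\|\le c/\xi,\qquad \|DHD\|\le c,\qquad \|\kappa_3(e^\T Ke)De\|\le c/\tau .
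\end{equation}

\emph{Step 1: the equation for $w$.} By \eqref{eq:theta}, $\dd m=\Lambda(\bar f+A\Lambda^\T w)\dd t+\Lambda\beta\dd W^\circ$. Apply It\^o's formula to $w(m,\Sigma_t)$, using Lemma \ref{lem:der}. The term $H\Lambda A\Lambda^\T w$ from $\dd m$ cancels against the term $-H\Lambda A\Lambda^\T w$ from $\dot\Sigma_t$. What is left is
\[
 \dd w=H\Lambda(\bar f\dd t+\beta\dd W^\circ)+H\Sigma(t,\dot A)w\dd t+\tfrac12\kappa_3(e^\T Ke)e\dd t .
\]
So $y=Dw$ satisfies
\begin{align*}
 \dd y={}&-\tau^{-1}\sum_j(j+\tfrac12)P_jy\dd t+\tfrac12\kappa_3(e^\T Ke)De\dd t\\
 &+DHD\big[\tau^{-1/2}\Lambda_0(\bar f\dd t+\beta\dd W^\circ)+\Gamma(t,\dot A)y\dd t\big].
\end{align*}

\emph{Step 2: a moment bound.} The drift of $Z^\circ$ is $b-\sigma\beta^+f+\sigma\beta^+(\bar f+\tau^{-1/2}A\Lambda_0^\T y)$. By Assumption \ref{ass:glob} and \eqref{eq:bds}, the drift of $Q=1+\|y\|^2+\|Z^\circ\|^2$ is at most
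\[
 c\tau^{-1/2}Q+\tau^{-1}\big((c/\ell-1)\|y\|^2+c\|y\|+c\big).
\]
We have $c\|y\|\le\frac12\|y\|^2+\frac12c^2$, and $(c/\ell-\frac12)/\tau$ is bounded above because $\ell\to\infty$. So the drift is at most $c\tau^{-1/2}Q+c/\tau$. Let $\zeta_i$ be the exit time of $Z^\circ$ from the ball of radius $i$. Gronwall's lemma gives $\EE^\circ_uQ_{t\wedge\zeta_i}\le c\ell(t)$. It follows that $\zeta=T$, that $\EE^\circ_uQ_t\le c\ell(t)$, and by Fubini's theorem that
\begin{equation}\label{eq:int}
 \int_0^T\frac{1+\|y\|^2}{\tau\ell^3}\dd t<\infty\qquad\text{almost surely}.
\end{equation}

\emph{Step 3: the path converges and $\Omega_u$ occurs.} By \eqref{eq:int} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L1}
 \int_t^T(T-s)^{-1/2}\|y_s\|\dd s=O\Big(\Big(\int_t^T\ell(s)^3\dd s\Big)^{1/2}\Big)=O(\tau^{1/3}).
\end{equation}
The process $\log(1+\|Z^\circ\|^2)$ has drift at most $c(1+\tau^{-1/2}\|y\|)$ and a bounded diffusion coefficient. So the path of $Z^\circ$ is bounded, and $b,\sigma,f,\bar f$ are bounded along it. Its martingale part is then H\"older continuous of order $1/3$, and \eqref{eq:L1} shows that $Z^\circ_T$ exists, with $Z^\circ_t-Z^\circ_T=O(\tau^{1/3})$. Lemma \ref{lem:scale}(2) gives $a-A=O(\ell^{-3})$. From \eqref{eq:G}--\eqref{eq:bds} we obtain
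\begin{equation}\label{eq:rho}
 \rho_u=O\Big(1+\tau^{-1/2}\|y\|+\frac{1+\|y\|^2}{\tau\ell^3}\Big),
\end{equation}
which is integrable.

\emph{Step 4: the terminal range is positive.} Mark with a prime the quantities obtained with $R^{p-2}$ in place of $R^{p-1}$. Then $g_u/g_u'=\kappa_1'$ and $\kappa_1=\kappa_1'+\kappa_2'/\kappa_1'$. A log-concave density on $(0,\infty)$ has variance at most its squared mean \cite{KPB}. Together with $\kappa_2'\le\xi^2$ this gives $0\le\kappa_1-\kappa_1'\le\xi$, so $\|Dw'\|\le\|y\|+c$ by \eqref{eq:bds}. Hence $\cG_u'$ obeys the bound \eqref{eq:rho} too. With $\delta=r_u'-r_u$, It\^o's formula gives
\[
 \dd\log(g_u'/g_u)=\big(\cG_u'-\cG_u+\delta^\T(\theta_u-r_u)-\tfrac14\|\delta\|^2\big)\dd t+\big(\delta^\T\dd W^\circ-\tfrac14\|\delta\|^2\dd t\big).
\]
The first bracket is at most $|\cG_u'|+\rho_u$, which is integrable. The second integrates to $2\log\cE(\frac12\int\delta^\T\dd W^\circ)$, which is almost surely bounded above. Thus $\inf_t\kappa_1\ge\inf_t\kappa_1'>0$. By \eqref{eq:L1}, $\tau^{1/2}\|y\|\to0$ along a sequence of times tending to $T$. Along this sequence $\kappa_1u-m=D\Gamma_ty\to0$. So $m(T,Z^\circ_T)$, and with it $CZ^\circ_T$, is a positive multiple of $u$.
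\end{proof}

\subsection{Absolute continuity}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:pred} hold and let $g$ be as in Definition \ref{def:g}. Then $X_T\neq0$ almost surely, and $U$ has a density $h$.
\begin{enumerate}
\item[(1)] For the control $\theta_u=r_u$, all conclusions of Theorem \ref{thm:crit} hold, with $\Psi_T=\exp\int_0^T\cG_u\dd t$.
\item[(2)] Let Assumption \ref{ass:glob} hold as well, and let $\PP_u^\circ$ be the law on $C([0,T],\RR^d)$ of the process guided by \eqref{eq:theta}. For $\varsigma$-almost every $u$, the laws $\PP_u$ and $\PP_u^\circ$ are equivalent, and
\[
 \frac{\mathrm d\PP_u}{\mathrm d\PP^\circ_u}=\frac{g_u(0)}{h_u}\,\Psi_T,
\]
with $\Psi_T$ given by \eqref{eq:Psi}, \eqref{eq:G} and \eqref{eq:theta}.
\end{enumerate}
\end{thm}

\begin{proof}
We check the hypotheses of Theorem \ref{thm:crit}. Almost every path of $Z$ is H\"older continuous of order $1/3$. By Lemma \ref{lem:scale}, $a-A=O(\ell^{-3})$ and $\Gamma(t,A_t)$ has a positive definite limit. In particular $\Sigma_t^{-1/2}D=O(1)$.

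\emph{Step 1: the Gaussian kernel.} Let $\varphi_x=\varphi(x;m(t,z),\Sigma(t,A))$. The computation leading to \eqref{eq:G} gives $\cL\varphi_x=-(\Lambda f)^\T\nabla_x\varphi_x+\frac12\tr(K\nabla^2_x\varphi_x)$. Substituting $x=m+\Sigma_t^{1/2}x'$ and using \eqref{eq:K}, we find
\begin{equation}\label{eq:res}
 \int|\cL\varphi_x|\dd x\le c\|\Sigma_t^{-1/2}\Lambda f\|+c\|\Sigma_t^{-1/2}K\Sigma_t^{-1/2}\|=O\Big(\tau^{-1/2}+\frac1{\tau\ell^3}\Big).
\end{equation}
This is integrable, and $\varphi_x\dd x$ converges weakly to the point mass at $m(T,Z_T)$. By the Euclidean version of Theorem \ref{thm:crit}, with $\theta=r$, the vector $m(T,Z_T)$ has a density. Hence $X_T\ne0$ almost surely.

\emph{Step 2: part (1).} The measure $g_u(t)\,\varsigma(\mathrm du)$ is the image of $\varphi_x\dd x$ under $x\mapsto x/\|x\|$. This map is continuous at $m(T,Z_T)$, so (i) holds. By polar coordinates $\int g_u|\cG_u|\dd\varsigma\le\int|\cL\varphi_x|\dd x$, and \eqref{eq:res} gives (ii).

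\emph{Step 3: part (2).} The vector $w$ is the $\pi$-average of $\Sigma_t^{-1}(Ru-m)$. By Jensen's inequality,
\[
 \int g_u\|\Lambda^\T w\|^2\dd\varsigma\le\int\varphi_x\|\Lambda^\T\Sigma_t^{-1}(x-m)\|^2\dd x=\tr(\Lambda^\T\Sigma_t^{-1}\Lambda)=O(\tau^{-1}).
\]
Hence \eqref{eq:theta} gives $\int g_u\|r_u-\theta_u\|^2\dd\varsigma=O(1+\tau^{-1}\ell^{-6})$, and (ii) holds for this control as well. By Theorem \ref{thm:ray}, $\Omega_u$ has probability one, so $\Psi_T\in(0,\infty)$ almost surely and $h_u>0$.

It remains to see that $\Psi_T$ is a function of the path. By \eqref{eq:theta}, the stochastic integral in \eqref{eq:Psi} is an integral against $\beta\dd W^\circ$. Since $\ker\sigma\subseteq\ker\beta$, we have $\beta\dd W^\circ=\beta\sigma^\dagger(\mathrm dZ^\circ-(b+\sigma\theta_u)\dd t)$, where $\sigma^\dagger$ is the Moore--Penrose inverse. So \eqref{eq:ac} is the assertion.
\end{proof}

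\subsection{Examples}\label{sec:ex}

\begin{ex}[State-dependent noise]\label{ex:lin}
Consider
\[
 \dd Z_t=\big(BZ_t+qf(t,Z_t)\big)\dd t+q\beta(t,Z_t)\dd W_t .
\]
As in \cite{vdM}, let $q$ have full column rank and let $[Cq,CBq,\dots,CB^{d-1}q]$ have rank $p$. Let $\beta$ be locally Lipschitz, with $\beta\beta^\T$ bounded and uniformly positive definite. Take $m=Ce^{B\tau}z$ and $\Lambda=Ce^{B\tau}q$. Let $E_j$ be the span of the columns of $Cq,\dots,CB^jq$, with $E_{-1}=\{0\}$, and let $P_j$ project onto $E_j\cap E_{j-1}^\perp$. Then $P_jCB^iq=0$ for $i<j$. So $\Lambda_0=\Delta(\tau)^{-1}\Lambda$ extends continuously to $T$, and $P_j\Lambda_0(T)=P_jCB^jq/j!$ has the same range as $P_j$. This gives \eqref{eq:rank}. Moreover $\sigma\beta^+=q$ and $b-\sigma\beta^+f=Bz$.

Both assumptions therefore hold for \emph{every} $f$ allowed by the standing assumption, for instance for \eqref{eq:ncs} without truncation. If $\beta\equiv A_0=I$ and $\bar f=f$ has linear growth, then $A\equiv I$, $K=0$ and $\theta_u=r_u$. In that case Theorem \ref{thm:main}(2) is exactly the main theorem of \cite{vdM}, with its extension to linear growth.
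\end{ex}

\begin{ex}[Nonlinearity in the components without noise]
Let $X,V\in\RR^p$ and
\[
 \dd X_t=\psi(X_t,V_t)\dd t,\qquad \dd V_t=F(X_t,V_t)\dd t+q(X_t,V_t)\dd W_t .
\]
Suppose that $\psi$ is $C^3$ with bounded first and second derivatives, that $(\partial_v\psi)^{-1}$ is bounded, and that $qq^\T$ is bounded and uniformly positive definite. A vessel in a current, $\psi=v+\psi_0(x)$, is of this form. Take $m=x+\tau\psi$, $\Lambda=\tau I_p$, $f=\cL\psi$ and $\beta=(\partial_v\psi)q$. The two blocks of $\sigma\beta^+$ are $0$ and $(\partial_v\psi)^{-1}$. Hence $F$ cancels from $b-\sigma\beta^+f$, and what remains grows at most linearly. Both assumptions hold, whatever the growth of $F$.
\end{ex}

\begin{ex}[General smooth models]\label{ex:chain}
Let the coefficients be smooth, put $c_0=Cz$ and $c_{j+1}=\cL c_j$, and suppose there is a first $k$ with $\beta:=(\partial_zc_k)\sigma\not\equiv0$. Take $m=\sum_{j\le k}\tau^jc_j/j!$, $\Lambda=\tau^kI_p/k!$ and $f=c_{k+1}$. Then Assumption \ref{ass:pred} holds if $\beta(T,Z_T)$ has rank $p$ almost surely.

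It is even enough that the matrix $[\beta(T,Z_T),X_T]$ has rank $p$, so that noise is only needed across the line of sight. Indeed, enlarge the state by a $k$-fold integral $\eta$ of an independent Wiener process, together with its derivatives, and start from $c_0=e^\eta Cz$. The bearing is unchanged. By Leibniz's rule $k$ is unchanged too, and $\beta$ becomes $e^\eta[\beta,Cz]$.
\end{ex}

\section{Smooth planar models}\label{sec:plane}

We now drop Assumption \ref{ass:pred}. In this section $p=2$, the coefficients are $C^\infty$ on $I\times\RR^d$ for an open interval $I\supset[0,T]$, and $X_T\ne0$ almost surely. Let $\mathcal O=\{z\colon Cz\neq0\}$, and let $\vartheta\colon\mathcal O\to\RR/2\pi\mathbb Z$ be the angle of $Cz$. Its derivatives are single valued.

Regard the columns of $\sigma$ as vector fields $Y_1,\dots,Y_{d'}$, and define the space-time vector field $Y_0$ by $\cL=Y_0+\frac12\sum_{i\ge1}Y_i^2$. For $i\ge1$ put $Y_{i,0}=Y_i$ and $Y_{i,j+1}=[Y_0,Y_{i,j}]$; these fields have no time component. The order at which the noise reaches the bearing is the random variable
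\[
 \nu=\inf\{j\ge0\colon Y_{i,j}\vartheta(T,Z_T)\ne0\text{ for some }i\}.
\]

\subsection{The guiding function}

Fix $N\in\{1,2,\dots,\infty\}$. Choose smooth real functions $m-\vartheta$ and $v$ on $I\times\mathcal O$ that vanish at $t=T$ and are such that, with $a=\sum_{i\ge1}(Y_im)^2$,
\begin{equation}\label{eq:flat}
 \cL m\quad\text{and}\quad\cL v+a\quad\text{vanish to order $N$ at $t=T$}.
\end{equation}
For finite $N$ we may take
\[
 m=\vartheta+\sum_{j=1}^N\frac{\tau^j}{j!}\cL^j\vartheta,\qquad v=\sum_{j=1}^N\frac{\tau^j}{j!}\cL^{j-1}a,
\]
since then $\cL m=\tau^N\cL^{N+1}\vartheta/N!$ and $\cL v+a=\tau^N\cL^Na/N!$. For $N=\infty$, \eqref{eq:flat} prescribes all time derivatives at $T$ recursively, first of $m$ and then of $v$. Borel's lemma provides functions with these derivatives.

\begin{defn}\label{def:wrap}
Let $\chi_0\colon\RR\to[0,1]$ be smooth, zero on $(-\infty,\frac12]$ and one on $[1,\infty)$. Put $\chi=\chi_0(\|Cz\|/\tau)\,\chi_0(e^{1/\tau}v)$. For $u=(\cos\psi,\sin\psi)$ define
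\[
 g_u(t,z)=\chi\sum_{k\in\mathbb Z}\varphi(\psi+2\pi k;m,v)+\frac{1-\chi}{2\pi}.
\]
\end{defn}

The cutoff makes $g_u$ well defined, smooth and positive on $[0,T)\times\RR^d$.

\subsection{Absolute continuity}

For a smooth function $F$ on $I\times\mathcal O$ let $\ord F=\inf\{j\ge0\colon Y_0^jF(T,Z_T)\neq0\}$. The next lemma says that differentiating along the noise does not lower this random order. It is proved in the appendix.

\begin{lem}\label{lem:order}
For each such $F$, the following hold almost surely.
\begin{enumerate}
\item[(1)] If $F(T,Z_T)=0$, then $Y_{i,j}F(T,Z_T)=0$ for all $i\ge1$ and $j\ge0$.
\item[(2)] $\ord Y_iF\ge\ord F$ for $i\ge1$.
\item[(3)] For every integer $0\le n\le\ord F$, we have $F(t,Z_t)=\frac{(-\tau)^n}{n!}Y_0^nF(T,Z_T)+O(\tau^{n+1/3})$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:plane}
\begin{enumerate}
\item[(1)] If $2\nu<N$ almost surely, all conclusions of Theorem \ref{thm:crit} hold for the function $g$ of Definition \ref{def:wrap}, with $\theta_u=r_u$ and $\Psi_T=\exp\int_0^T\cG_u\dd t$.
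\item[(2)] If $b$ and $\sigma$ are real analytic, the following are equivalent: $U$ has no atoms; $U$ has a density; $\nu<\infty$ almost surely. Thus (1) applies, with $N=\infty$, to every analytic model in which the bearing has a density.
\end{enumerate}
\end{thm}

\begin{proof}
We use the identity
\begin{equation}\label{eq:comm}
 Y_0^jY_i=\sum_{l=0}^j\binom jlY_{i,l}Y_0^{j-l},
\end{equation}
which follows by induction on $j$. In Steps 1 and 2, functions are evaluated at $(T,Z_T)$.

\emph{Step 1: the order of $Y_im$.} Let $n=\min_{i\ge1}\ord Y_im$ and $j=\min(n,\nu)$. For $1\le k\le j$,
\[
 Y_0^km=Y_0^{k-1}\cL m-\tfrac12\sum_iY_0^{k-1}Y_iY_im=0,
\]
by \eqref{eq:flat} and Lemma \ref{lem:order}(2). By Lemma \ref{lem:order}(1), only the term $l=j$ survives when \eqref{eq:comm} is applied to $m$. So $Y_0^jY_im=Y_{i,j}m=Y_{i,j}\vartheta$ for all $i$. If $n\ne\nu$, one side of this equation vanishes for all $i$ and the other does not. Hence $n=\nu$. By Leibniz's rule, $\ord a=2\nu$ and $Y_0^{2\nu}a>0$.

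\emph{Step 2: the order of $v$.} We have $\ord v\ge1$ and $Y_0v=(\cL v+a)-a-\frac12\sum_iY_i^2v$. If $\ord v\ge k$ and $1\le k\le2\nu+1$, then \eqref{eq:flat} and Lemma \ref{lem:order}(2) give $Y_0^kv=-Y_0^{k-1}a$. By induction $\ord v=2\nu+1$ and $Y_0^{2\nu+1}v<0$.

\emph{Step 3: part (1).} By Lemma \ref{lem:order}, along almost every path $v/\tau^{2\nu+1}$ has a positive limit, and
\[
 Y_im=O(\tau^\nu),\qquad Y_iv=O(\tau^{2\nu+1}).
\]
In particular $\chi=1$ near $(t,Z_t)$ when $t$ is close to $T$. As $m\to\vartheta(Z_T)$ and $v\to0$, hypothesis (i) holds. Denoting derivatives in the first argument by primes, $\varphi=\varphi(\cdot;m,v)$ satisfies
\[
 \cL\varphi=-(\cL m)\varphi'+\tfrac12(\cL v+a)\varphi''-\tfrac12\sum_i(Y_im)(Y_iv)\varphi'''+\tfrac18\sum_i(Y_iv)^2\varphi'''' .
\]
The $j$-th derivative of $\varphi$ has $L^1$-norm $c_jv^{-j/2}$, and both functions in \eqref{eq:flat} are $O(\tau^{2\nu+1})$. So the four terms have $L^1$-norms $O(\tau^{\nu+1/2})$, $O(1)$, $O(\tau^{-1/2})$ and $O(1)$. Wrapping around the circle does not increase the $L^1$-norm. This proves (ii).

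\emph{Step 4: part (2).} If $\nu<\infty$ almost surely, then $U$ has a density by (1), and hence no atoms. It remains to show that on $\{\nu=\infty\}$ the bearing almost surely lies in a fixed countable set.

Let $\mathfrak I$ be the Lie algebra generated by the $Y_{i,j}$. The Lie algebra generated by $Y_0,\dots,Y_{d'}$ is $\RR Y_0+\mathfrak I$. Let $\mathcal M$ be the orbit of $(0,z_0)$ under the flows of $Y_0,\dots,Y_{d'}$. For analytic fields, the orbit is a connected immersed analytic submanifold whose tangent spaces are spanned by the generated Lie algebra \cite{Nag,Sus}. Moreover, the solution of a Stratonovich equation with smooth compactly supported fields stays almost surely in the orbit of its starting point; see \cite[Theorem 6.6]{Bou}, which covers every geometric rough driver, and also \cite{Mas}. Multiplying the fields by a cutoff can only shrink the orbit. So $(T,Z_T)\in\mathcal M$ almost surely, by localisation.

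Since $Y_0t=1$, the slice $\mathcal M_T=\mathcal M\cap(\{T\}\times\mathcal O)$ is an embedded analytic submanifold of $\mathcal M$ whose tangent spaces are spanned by $\mathfrak I$. It is second countable, so it has countably many components. On $\{\nu=\infty\}$, repeated use of Lemma \ref{lem:order}(1) shows that every nonempty product of the $Y_{i,j}$ annihilates $\vartheta$ at $(T,Z_T)$. Hence all derivatives of the restriction of $\vartheta$ to $\mathcal M_T$ vanish at that point. By analyticity, $\vartheta$ is constant on the component containing $(T,Z_T)$. There are only countably many such constants.
\end{proof}

For merely smooth coefficients, the same use of Lemma \ref{lem:order}(1) shows that $\nu<\infty$ almost surely if H\"ormander's condition holds at $(T,Z_T)$ almost surely. That condition is far from necessary.

\begin{ex}[A fluctuating central force]
Let $\dd X_t=V_t\dd t$ and $\dd V_t=X_t\dd W_t$, with $W$ scalar and $\det(x_0,v_0)\neq0$. The angular momentum $\det(X_t,V_t)$ is conserved. So $X_T\neq0$, and $Z_T$ has no density. The noise acts along the line of sight, so Example \ref{ex:chain} does not apply. Here $Y_{1,1}=v\cdot\nabla_v-x\cdot\nabla_x$ and $Y_{1,2}=-2v\cdot\nabla_x$. This gives $Y_{1,0}\vartheta=Y_{1,1}\vartheta=0$ and $Y_{1,2}\vartheta=-2\det(x,v)/\|x\|^2$. Hence $\nu=2$, and Theorem \ref{thm:plane} applies with $N=5$.
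\end{ex}

\begin{rem}
In all our results, $g_u(0)\Psi_T\mathbf 1_{\Omega_u}$ is an unbiased estimator of the likelihood $h_u$, which is the property on which the particle filter of \cite[Section 8]{vdM} rests. Three limitations remain. In Theorems \ref{thm:main}(1) and \ref{thm:plane}, the event $\Omega_u$ can have probability less than one, as Proposition \ref{prop:miss} illustrates; $\PP_u$ is then equivalent to the law of $Z^\circ$ given $\Omega_u$. For $p\ge3$ we need the rank condition \eqref{eq:rank}. Finally, we prove no bound on the variance of the weights.
\end{rem}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:miss}}

Choose $c\ge\max(2,4v_*)$ with $\kappa c^3>96$, and then $\varepsilon\in(0,\min(1,T))$ with $6c\varepsilon^{1/3}<\frac12$. Put $t_0=T-\varepsilon$. On compact subintervals of $[0,T)$ the guiding term is Lipschitz, by Lemma \ref{lem:der}, and the cubic term points inwards for large speeds. So there is no explosion before $T$, and by Girsanov's theorem the state at $t_0$ has full support. Hence the following event has positive probability:
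\[
 \tfrac32<x_{t_0}<\tfrac52,\qquad |v_{t_0}|<1,\qquad \sup_{t_0\le t\le T}|W^\perp_t-W^\perp_{t_0}|\le1 .
\]
On this event consider $\tilde v_t=v_t-(W^\perp_t-W^\perp_{t_0})$, which is differentiable, until $x$ first leaves $[1,3]$. Suppose that $|\tilde v_t|$ reaches the increasing barrier $c\tau^{-2/3}$ for the first time. Then $v_t$ has the sign of $\tilde v_t$, and $|v_t|\ge\frac12c\tau^{-2/3}\ge2v_*$. In \eqref{eq:ncsg}, the damping term and the term $-3v_t/\tau$ both have the opposite sign. The damping term has size at least $\frac34\kappa|v_t|^3>9\tau^{-2}\ge3x_t\tau^{-2}$. So $|\tilde v|$ has a negative derivative at that time, a contradiction. Therefore $|v_t|\le2c\tau^{-2/3}$ and $|x_t-x_{t_0}|\le6c\varepsilon^{1/3}<\frac12$. It follows that $x_t\ge1$ on $[t_0,T)$.\qed

\subsection{Proof of Lemma \ref{lem:order}}

It suffices to argue on the events $\{\sup_t\|Z_t\|<k,\ \|X_T\|>1/k\}$. We may therefore assume that $F$, $b$ and $\sigma$ are smooth on $I\times\RR^d$, with compact support in $z$.

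(1) Let $\Phi_t$ be the Jacobian of the flow of \eqref{eq:Z}. For a vector field $Y$ without time component, $\widehat Y_t=\Phi_t^{-1}Y(t,Z_t)$ satisfies
\[
 \dd\widehat Y=\sum_{i\ge1}\widehat{[Y_i,Y]}\dd W^i+\Big(\widehat{[Y_0,Y]}+\tfrac12\sum_{i\ge1}\widehat{[Y_i,[Y_i,Y]]}\Big)\dd t .
\]
With $\lambda=\nabla_zF(T,Z_T)^\T\Phi_T$, the Malliavin derivative of $F(T,Z_T)$ at time $t$ has components $\lambda\widehat{Y_i}(t)$; for both facts see \cite[Section 2.3]{Nua}. The Malliavin derivative of a random variable vanishes almost surely on the event where the variable is zero \cite[Proposition 1.3.16]{Nua}. Let $\mathcal Y$ be the set of fields $Y$ such that $\lambda\widehat Y\equiv0$ on $[0,T]$, almost surely on $\{F(T,Z_T)=0\}$. Then $Y_i\in\mathcal Y$ for $i\ge1$.

Let $Y\in\mathcal Y$. Along a suitable sequence of partitions, covariations and It\^o integrals are almost sure uniform limits of Riemann sums, and these sums may be multiplied by $\lambda$ path by path. Applied to the covariation of $\widehat Y$ with $W^i$, this shows that $[Y_i,Y]\in\mathcal Y$, and hence also $[Y_i,[Y_i,Y]]\in\mathcal Y$. Applied to the It\^o integrals in the display, it then shows that $\lambda$ annihilates them. So $\lambda$ annihilates the drift, and $[Y_0,Y]\in\mathcal Y$. Thus $Y_{i,j}\in\mathcal Y$ for all $j$. At $t=T$ this reads $Y_{i,j}F(T,Z_T)=0$.

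(2) If $j<\ord F$, then $Y_0^{j-l}F(T,Z_T)=0$ for all $l\le j$. Now use (1) and \eqref{eq:comm}.

(3) We first note that, for a continuous adapted process $G$ and $\alpha\ge0$,
\begin{equation}\label{eq:si}
 \int_t^TG\dd W^i=O(\tau^{\alpha+1/3})\qquad\text{almost surely on }\{G_t=O(\tau^\alpha)\}.
\end{equation}
Indeed, on that event $M_t=\int_0^t(T-s)^{-\alpha-1/3}G_s\dd W^i_s$ has finite quadratic variation on $[0,T)$, and so it is bounded. Integrating $\int(T-s)^{\alpha+1/3}\dd M_s$ by parts gives \eqref{eq:si}.

We argue by induction on $n$, for all $F$ simultaneously. The case $n=0$ is H\"older continuity of the paths. Let $n\ge1$ and work on $\{\ord F\ge n\}$. There $\ord Y_0F\ge n-1$ and, by (2), $Y_iF$ and $Y_i^2F$ have order at least $n$. By the induction hypothesis, every function of order at least $n$ is $O(\tau^{n-2/3})$ along the path. It\^o's formula and the induction hypothesis for $Y_0F$ then give
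\[
 F(t,Z_t)=\frac{(-\tau)^n}{n!}Y_0^nF(T,Z_T)+O(\tau^{n+1/3})-\sum_{i\ge1}\int_t^TY_iF(s,Z_s)\dd W^i_s .
\]
By \eqref{eq:si}, this improves the bound for all functions of order at least $n$ from $O(\tau^{n-2/3})$ to $O(\tau^{n-1/3})$, and then to $O(\tau^n)$. A third application shows that the stochastic integrals are $O(\tau^{n+1/3})$.\qed

\end{document}
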